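# A short proof of the packet size condition for event-triggered stabilization over digital channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered control, a silent sensor certifies that the estimation error is small. Khojasteh, Hedayatpour, and Franceschetti found a packet size that returns this error to within the triggering threshold at every reception. Their theorem concerns a scalar Lipschitz plant with bounded disturbance, periodic event-triggering, and bounded unknown delay. It requires the initial error to be below the threshold, and the threshold to dominate the error that the disturbance can build up during one delay. We give a simpler proof, with the same coding policy and constants. We treat silence as a zero correction and date every correction from its sampling instant. The theorem then follows from one induction, in which a single Grönwall estimate is read at two times. Under an input-to-state stability assumption, the same estimate gives input-to-state practical stability.

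## I. Introduction

Event-triggered control saves communication by letting the state decide when the sensor transmits [2], and its periodic variant makes this decision only on a grid of times [3]. Over a digital channel, one must also decide how many bits to send. Data-rate theorems address this question for time-triggered loops [4], and the work [5] addresses it for event-triggered linear plants with disturbances and unknown delay.

For nonlinear plants, the work [6] balances the growth of the estimation error between samples against its reduction by the quantizer. An induction of this type also appears in [7], which allows packet losses but no delay. The work [8] treats feedforward systems with a constant delay, using an estimate that is updated at the sending time and reconstructed later by the decoder. The work [9] handles both delay and packet loss for plants that can be made input-to-state stable (ISS) with respect to measurement errors.

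The work [1] combines periodic event-triggering, disturbances, and unknown delay for scalar Lipschitz plants. Its Theorem 1 gives a packet size that is sufficient to bring the error within the threshold at each reception. The proof in [1], the only one we know, has two stages. The first locates the time at which the error crosses the threshold and applies Grönwall's inequality from that time, in order to bound the range of the quantizer. The second applies Grönwall's inequality to an auxiliary trajectory, in order to bound the error at reception. Each stage assumes the conclusion of the other, so an induction is needed to join them.

Our contribution is to eliminate the first stage. The estimate of the second stage, continued to the next sampling instant, already bounds the range of the quantizer, and it also covers periods in which nothing is sent. No crossing time is needed, and the error is never followed through a jump. The coding policy is that of [1], the form of the induction goes back to [6], and updating at the sending time appears in [8]. What we add is the reduction of the theorem of [1] to these elementary ingredients.

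Notation and proofs are collected in the Appendix, which ends with two by-products of the argument.

## II. System model

We use the model of [1, Sec. V]. The plant is scalar,

$$\dot x=f(x(t),u(t),w(t)),\qquad |w(t)|\le M. \tag{1}$$

A *nominal trajectory* is a solution of

$$\dot y=f(y(t),u(t),0), \tag{2}$$

where $u$ is the input actually applied to the plant. As in [1], solutions of (1) and (2) are taken to exist for all forward time. They are locally absolutely continuous. Between receptions, the controller's estimate $\hat x$ obeys (2). The sensor knows the estimation error $z=x-\hat x$.

Fix a threshold $J$, a delay bound $\gamma\ge0$, and $\alpha\ge 0$. Put $T=\alpha+\gamma$ and $t_k=kT$ for $k=0,1,\dots$ We take $T>0$, since otherwise the only sampling instant is $0$ and Theorem 1 is vacuous. At time $t_k$ the sensor sends a packet if and only if

$$|z(t_k)|\ge J. \tag{3}$$

The packet has an integer number $g$ of bits, which may depend on $k$. It arrives without error at a time $t_c^k\in[t_k,t_k+\gamma]$. The goal is to ensure that at every reception

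$$|z(t_c^{k+})|\le J. \tag{4}$$

As in the decoder of [1], the controller knows the instant $t_k$ at which a received packet was sent. For $\alpha>0$ this is automatic, because $t_c^k\in[t_k,t_{k+1})$. For $\alpha=0$, a packet from $t_k$ that arrives exactly at $t_{k+1}$ is processed before the test at $t_{k+1}$, as in [1, App. B]. The symbols $\hat x(t_k)$ and $z(t_k)$ denote the values seen by the test (3).

Define

$$c=\frac{L_wM}{L_x},\qquad \Phi_\tau(r)=re^{L_x\tau}+c\,(e^{L_x\tau}-1),\qquad \Upsilon(\vartheta)=\Phi_{T+\vartheta}(J),$$

where $L_x,L_w>0$ are the constants in the next assumption. The function $\Upsilon$ is the one in [1]. For $r,\tau\ge0$, the quantity $\Phi_\tau(r)$ is nondecreasing in both variables and is at least $r$.

**Assumption 1.** For all real $x,\hat x,u,w$ with $|w|\le M$ and $|x-\hat x|\le\Upsilon(\gamma)$,

$$|f(x,u,w)-f(\hat x,u,0)|\le L_x|x-\hat x|+L_w|w|. \tag{5}$$

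## III. Sufficient packet size

We first describe the policy of [1]. Divide $[-\Upsilon(0),\Upsilon(0)]$ into $2^g$ equal cells. When (3) holds, the packet names a cell center $\bar z_k$ nearest to $z(t_k)$. When (3) fails, we set $\bar z_k=0$. In both cases, let $\bar x_k$ be the nominal trajectory with

$$\bar x_k(t_k)=\hat x(t_k)+\bar z_k .$$

On receiving a packet, the controller computes $\bar x_k$ from its stored inputs and sets $\hat x(t_c^{k+})=\bar x_k(t_c^k)$.

Thus $\hat x$ follows $\bar x_k$ from $t_c^k$ if a packet is sent, and from $t_k$ if not, until the next reception. Since $\gamma\le T$, in both cases and for every delay

$$\hat x(t_{k+1})=\bar x_k(t_{k+1}). \tag{6}$$

The only analytic fact we need is the standard Grönwall estimate.

**Lemma 1.** Let Assumption 1 hold with $J>0$. Then every nominal trajectory $y$ satisfies

$$|x(t)-y(t)|\le\Phi_{t-s}\big(|x(s)-y(s)|\big),\qquad t\ge s .$$

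The next statement is Theorem 1 of [1].

**Theorem 1.** In the model of Sec. II, suppose that Assumption 1 holds, that $|z(0)|<J$, and that

$$J\ge\frac{L_wM}{L_x}\left(e^{L_x\gamma}-1\right). \tag{7}$$

Then the above policy achieves (4) at all receptions, for any packet sizes satisfying

$$g\ge\max\left\{0,\ \log\frac{\Upsilon(0)e^{L_x\gamma}}{J-\frac{L_wM}{L_x}\left(e^{L_x\gamma}-1\right)}\right\}. \tag{8}$$

The theorem places no restriction on the control law. To pass from estimation to stabilization, we add the second assumption of [1].

**Assumption 2.** There are a feedback law $\mathfrak U$ and functions $\beta\in\mathcal{KL}$ and $\Pi,\psi\in\mathcal K_\infty$ such that the solutions of $\dot x=f(x,\mathfrak U(x-z),w)$ satisfy, for all $t\ge0$,

$$|x(t)|\le\beta(|x(0)|,t)+\Pi(|z|_t)+\psi(|w|_t).$$

**Corollary 1.** Put $a=e^{L_x(\alpha+2\gamma)}$ and $b=L_w(a-1)/L_x$. Under the hypotheses of Theorem 1, including (8), for all $t\ge0$

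$$|z(t)|\le aJ+b|w|_t\le\Upsilon(\gamma). \tag{9}$$

If Assumption 2 also holds and $u=\mathfrak U(\hat x)$, then

$$|x(t)|\le\beta(|x(0)|,t)+\psi(|w|_t)+\Pi(2b|w|_t)+\Pi(2aJ), \tag{10}$$

so the plant is input-to-state practically stable in the sense of [10].

At most one packet is sent per period. Hence packets of a fixed size $g$ use at most $g/(\alpha+\gamma)$ bits per unit time.

## IV. Future work

Identity (6) relies on each packet arriving by the next sampling instant. It would be of interest to find an equally short argument when several packets can be in flight, or when the controller knows $f$ only approximately.

## Appendix

### A. Notation

Logarithms are to base 2. We write $z(t_c^{k+})$ and $\hat x(t_c^{k+})$ for the values just after the packet sent at $t_k$ is decoded. For a signal $w$, we put $|w|_t=\sup_{0\le s\le t}|w(s)|$. The symbols $\mathcal K_\infty$ and $\mathcal{KL}$ denote the usual classes of comparison functions.

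### B. Proof of Lemma 1

Inequality (5) holds for any two points, however far apart. To see this, cut the segment between them into pieces of length at most $\Upsilon(\gamma)>0$, apply (5) with the given $w$ on the first piece and with $w=0$ on the others, and add. In particular, nominal trajectories are determined by their initial values.

Hence $v=|x-y|+c$ satisfies, almost everywhere,

$$\dot v\le|\dot x-\dot y|\le L_x|x-y|+L_wM=L_xv .$$

So $e^{-L_xt}v(t)$ is nonincreasing, which is the claim. ∎

### C. Proof of Theorem 1

If equality holds in (7), no finite $g$ satisfies (8). Otherwise, (8) rearranges to

$$\Phi_\gamma\big(2^{-g}\Upsilon(0)\big)\le J. \tag{11}$$

We show by induction that $|z(t_k)|\le\Upsilon(0)$, obtaining (4) along the way. The case $k=0$ holds because $|z(0)|<J$. Assume the bound at $t_k$, and put $e_k=|z(t_k)-\bar z_k|$. By Lemma 1,

$$|x(t)-\bar x_k(t)|\le\Phi_{t-t_k}(e_k),\qquad t\ge t_k. \tag{12}$$

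If no packet is sent, then $e_k=|z(t_k)|<J$. If one is sent, then $e_k\le2^{-g}\Upsilon(0)$, so (11) gives $e_k\le\Phi_\gamma(e_k)\le J$. Reading (12) at $t=t_c^k$ then yields

$$|z(t_c^{k+})|\le\Phi_\gamma(e_k)\le J,$$

which is (4). In both cases $e_k\le J$. Reading (12) at $t=t_{k+1}$ and using (6) yields

$$|z(t_{k+1})|\le\Phi_T(J)=\Upsilon(0),$$

which completes the induction. ∎

### D. Proof of Corollary 1

Let $t\in[t_j,t_{j+1})$. Then $\hat x(t)=\bar x_j(t)$, unless a packet sent at $t_j$ is still in flight. In that case $j\ge1$, $t\le t_j+\gamma$, and $\hat x(t)=\bar x_{j-1}(t)$. So $\hat x(t)=\bar x_k(t)$ for some $k$ with $0\le t-t_k\le\alpha+2\gamma$.

The proof of Lemma 1 uses $M$ only as a bound for $|w|$ up to time $t$. Thus (12) holds with $|w|_t$ in place of $M$, and $e_k\le J$ gives (9). Substituting (9) into Assumption 2 and using $\Pi(p+q)\le\Pi(2p)+\Pi(2q)$ gives (10). ∎

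### E. Additional remarks

The following remarks are not needed for the proofs above.

**Remark 1 (vector plants).** Suppose $x\in\mathbb R^n$, and read $|\cdot|$ as the maximum norm throughout. Quantizing each coordinate with $g$ bits again gives $e_k\le 2^{-g}\Upsilon(0)$ when a packet is sent, and the proofs are otherwise unchanged. So Theorem 1 and Corollary 1 hold with packets of $ng$ bits, where $g$ satisfies (8). •

**Remark 2 (the best fixed packet size).** Return to scalar plants under the hypotheses of Theorem 1, with (7) strict. Let $\rho\in(0,J]$ solve $\Phi_\gamma(\rho)=J$, so that (8) reads $2^g\ge\Upsilon(0)/\rho$.

The induction only needs $e_k\le\rho$ when $J\le|z(t_k)|\le\Upsilon(0)$. Dividing each of the two intervals of this set into $2^{g-1}$ equal cells gives $e_k\le2^{-g}(\Upsilon(0)-J)$. Hence (4) is achieved by any integer

$$g\ge\max\left\{1,\ \log\frac{\Upsilon(0)-J}{\rho}\right\}. \tag{13}$$

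For the plant $f=L_xx+u+L_ww$, no policy with a smaller fixed packet size guarantees (4). This follows from a covering argument like that of [5, Lemma 5]. For fixed $\hat x(0)$, the error $z(t_1)$ can take any value in $(-\Upsilon(0),\Upsilon(0))$. Choose one history for each value, and delay the packet by $\gamma$.

Suppose that values $z>z'$ produce the same packet, and hence the same estimate at reception. Apply the disturbances $M$ and $-M$, respectively, after $t_1$. The two states at reception differ by $2\Phi_\gamma((z-z')/2)$, so (4) forces $z-z'\le2\rho$. Therefore $2^g$ sets of diameter at most $2\rho$ cover $\{z:J\le|z|<\Upsilon(0)\}$. This set has length $2(\Upsilon(0)-J)$ and diameter greater than $2\rho$, which gives (13). •
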